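\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,algorithm,float}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{scenario}{Scenario}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LWE}{\mathrm{LWE}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\rec}{rec}

\title{Spoofing Generalization in Plain Sight:\\ Can You Trust an Interpretable Model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moitra, Mossel and Sandon showed that a malicious learner can {\em spoof} generalization. It can release a model that fits the training sample, errs on half of all inputs, and is computationally indistinguishable from a perfect model. Their model is an obfuscated program. We ask whether spoofing remains possible when the model has to be simple and readable. Assuming that learning with errors in dimension $\kappa$ requires circuits of size $2^{\kappa^\beta}$ for some $\beta>1/2$, we prove that with $n$ features and $m$ samples
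\begin{enumerate}
\item[(1)] a {\em checklist}, which only counts how many of its listed features are present, can strongly spoof when $m\le n^{0.99}$,
\item[(2)] a linear classifier can hide an error that matches the Vapnik--Chervonenkis bound up to a constant factor, at every polynomial sample size $m\ge n$, and
\item[(3)] a decision tree of depth $\log_2 m+o(\log n)$ can strongly spoof at every polynomial sample size.
\end{enumerate}
We also give two unconditional testers. One shows that quasipolynomial security is the most that trees of logarithmic depth can achieve. The other shows that a linear classifier, unlike a tree, cannot be wrong on essentially every new input without being caught.
\end{abstract}

\section{Introduction}

Suppose that we are handed a model together with the data it was trained on, and that we cannot collect any more data. Moitra, Mossel and Sandon~\cite{MMS21} proved that we may then be unable to decide whether the model is perfect or no better than a coin toss. Their malicious learner passes its model through an indistinguishability obfuscator before releasing it. This suggests an easy defense, which is to refuse any model that we cannot read. Indeed, they mention interpretability as one of the usual grounds for trust (see also~\cite{Lip18,Rud19}).

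\begin{scenario}
A regulator announces that it will approve a diagnostic rule only if the rule is a checklist, a linear score or a shallow decision tree, and only if the entire study behind it is published. A company has run a study that nobody can afford to repeat. It submits a checklist that is right about every patient in the study. The regulator reads every item on the list and every row of the data. Could the company have arranged for the list to fail on half of all future patients?
\end{scenario}

\noindent Our question is therefore: {\em How simple can a spoofed model be?}

There is reason to expect that the defense works. A checklist has no hidden layers and no weights. Nor can the learner move its computation into the features, because it has no control over the data and knows nothing about the data that the tester does not. Nevertheless, under a lattice assumption, the defense fails for all three kinds of model in the scenario. No obfuscation is needed. As in~\cite{MMS21}, the data distribution is a cryptographic one, so the conclusion is that simplicity of the model {\em alone} guarantees nothing.

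Our results also bear on a second question from~\cite{MMS21}, namely whether some efficiently computable function of a model's parameters captures its generalization error. Their negative answer concerns models rich enough to run an obfuscated program. We obtain a negative answer for a single neuron, and it is quantitatively tight. On one fixed family of distributions, no efficiently computable bound improves on the classical Vapnik--Chervonenkis bound by more than a constant factor, even for certain classifiers whose true error is zero.

Several other works study what can be inferred from a model and its training data. Chatterjee and Mishchenko~\cite{CM20} propose empirical methods for detecting overfitting from these alone. Gastpar, Nachum, Shafer and Weinberger~\cite{GNSW24a,GNSW24b} prove that the error cannot be estimated in various overparameterized settings. Their obstruction is information-theoretic, and their learner is as ignorant as the tester. Goldwasser, Kim, Vaikuntanathan and Zamir~\cite{GKVZ22} plant undetectable backdoors, including in random feature models. Those models fail on inputs perturbed by the attacker and keep their accuracy on the data distribution. Luck et al.~\cite{LFM+26} forge training data to defeat particular certification protocols, whereas we must defeat every efficient tester that reads the model. To our knowledge, deliberate spoofing was not known for any of the three classes considered here.

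\subsection{Definitions and Main Results}

A {\em checklist} on $\{0,1\}^n$ consists of a set $W\subseteq[n]$ and an integer $\theta$, and outputs $1$ exactly when $\sum_{i\in W}x_i\ge\theta$ (see e.g.~\cite{ZMUG21}). A {\em linear classifier} outputs $1$ exactly when $\ip wx>\theta$, for rational $w$ and $\theta$. Each node of a {\em decision tree} reads one input bit.

As in~\cite{MMS21}, an efficient randomized algorithm $D(1^n)$ produces a finite set $S$ of $n$-dimensional inputs, a sampler for the uniform distribution on $S$, and a target $f:S\to\{0,1\}$. The training sample $T$ consists of $m\ge1$ independent uniform elements of $S$ with their labels. The learner and the tester both receive $T$, and neither receives the sampler. We write $\err(\widehat f)$ for the fraction of $S$ on which $\widehat f\ne f$.

\begin{definition}\label{def:will}
Let $L$ be an efficient randomized algorithm that takes $T$ and a bit $v$ and outputs a model $\widehat f_v=L(T,v)$. We say that $L$ {\em spoofs at will with error $\eta$} (under $D$ with $m$ samples) if the following hold for all large $n$.
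\begin{enumerate}
\item Both $\widehat f_0$ and $\widehat f_1$ label all of $T$ correctly.
\item $\err(\widehat f_1)=0$.
\item $\err(\widehat f_0)\ge\eta$, except with negligible probability.
\item No circuit of polynomial size distinguishes $(T,\widehat f_0)$ from $(T,\widehat f_1)$ with non-negligible advantage.
\end{enumerate}
If $\err(\widehat f_0)=\eta$ always holds, we say that the error is {\em exactly} $\eta$.
\end{definition}

\begin{remark}
If the error is exactly $1/2$, then choosing $v$ at random gives strong spoofing in the sense of~\cite{MMS21}. The learners in that paper also choose the outcome themselves. We make this a requirement in order to exclude examples, such as guessing a parity from too few equations, in which nobody knows whether the model generalizes.
\end{remark}

Our assumption is the subexponential hardness of learning with errors~\cite{Reg09}, with a polynomial modulus.

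\begin{definition}
For $0<\beta<1$, let $\LWE_\beta$ be the following statement. There are an efficiently computable prime $q=\kappa^{O(1)}$ and integer $B\ge1$ with $100\kappa B^2\le q$, and an efficiently samplable distribution $\chi$ on the integers in $[-B,B]$, with this property. For all large $\kappa$, no circuit of size $2^{\kappa^\beta}$ has advantage $2^{-\kappa^\beta}$ in distinguishing a list of pairs $(y_i,\ip{y_i}s+e_i)\in\Z_q^\kappa\times\Z_q$ from a uniformly random list of the same length. Here $s\sim\chi^\kappa$, the $y_i$ are uniform and $e_i\sim\chi$, all independently.
\end{definition}

The usual choice of $\chi$ is a discrete Gaussian with its exponentially small tail removed. Drawing $s$ from $\chi^\kappa$ is then as secure as drawing it uniformly~\cite{ACPS09}. No known algorithm refutes $\LWE_\beta$ for any $\beta<1$. Our first result is that checklists can strongly spoof.

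\begin{theorem}\label{thm:check}
Assume $\LWE_\beta$ for some $\beta>1/2$, and let $0<\alpha<1$. There are efficient $D$ and $L$, with $S\subseteq\{0,1\}^n$, such that $L$ outputs checklists and spoofs at will with error exactly $1/2$ for every $m\le n^{1-\alpha}$.
\end{theorem}

Some restriction on $m$ is necessary, because of the Vapnik--Chervonenkis bound~\cite{BEHW89}. It states that for any distribution on labeled examples in $\mathbb R^n$ and any $m\ge n$, with probability at least $1-2^{-n}$ every linear classifier that fits $m$ samples has error
\begin{equation}\label{eq:vc}
O\left(\frac nm\ln\frac{4m}n\right).
\end{equation}
Our second result says that a malicious learner can hide all of the error that this bound permits, including the logarithm.

\begin{theorem}\label{thm:vc}
Assume $\LWE_\beta$ for some $\beta>1/2$. There are efficient $D$ and $L$, with $S\subseteq\Z^n$, such that $L$ outputs linear classifiers and, for every polynomially bounded $m\ge n$, spoofs at will with error
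\[\eta=\frac1{1000}\cdot\frac nm\ln\frac{4m}n.\]
\end{theorem}

To see what this means for generalization bounds, take any efficiently computable function of $(T,\widehat f)$ that, for every efficient learner, bounds the error from above with probability $0.9$. It must be at least $\eta$ on $\widehat f_0$ with probability $0.9-o(1)$. Hence the same is true on the perfect classifier $\widehat f_1$.

Decision trees can grow with the sample, and this lets them strongly spoof at every sample size.

\begin{theorem}\label{thm:tree}
Assume $\LWE_\beta$ for some $\beta>1/2$, and let $1<c<2\beta$. There are efficient $D$, $L$ and $L'$, with $S\subseteq\{0,1\}^n$, such that the following hold for every polynomially bounded $m$.
\begin{enumerate}
\item $L$ outputs trees of depth $\log_2m+o(\log n)$ and spoofs at will with error exactly $1/2$.
\item $L'$ outputs trees with $m\cdot n^{o(1)}$ leaves and spoofs at will, with $\widehat f_0$ wrong on every point of $S$ outside the training sample.
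\end{enumerate}
In both cases, indistinguishability holds against circuits of size $2^{(\log n)^c}$.
\end{theorem}

Simplicity does buy the tester something, and the last theorem needs no assumptions.

\begin{theorem}\label{thm:test}
Suppose that $L$ satisfies items 2 and 3 of Definition~\ref{def:will} with $\eta>0$, and that $v$ is uniformly random. In each of the following cases a tester recovers $v$ from $(T,\widehat f_v)$ with probability at least $0.9-o(1)$.
\begin{enumerate}
\item If $L$ outputs trees of depth at most $d$, the tester takes time $n^{O(d)}$ times the running time of $L$.
\item If $L$ outputs linear classifiers and $\eta\ge1-O(\log(n)/n)$, the tester takes polynomial time.
\end{enumerate}
\end{theorem}

So trees of logarithmic depth can be audited in time $2^{O(\log^2n)}$, and the exponent $2$ is optimal if $\LWE_\beta$ holds for all $\beta<1$. Under that assumption the second case is close to optimal as well, since checklists can hide an error of $1-2^{-(\log n)^{0.99}}$ (Remark~\ref{rem:var}).

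\subsection{Proof Ideas}

Spoofing at will is a form of public-key encryption. The training sample is the public key, the model is an encryption of $v$, and a fresh input is a secret key. Evaluating the model on that input decrypts it. This transposes the classical link between cryptography and learning~\cite{KV94,KS09}, in which the model is the key and the inputs are ciphertexts.

The training inputs must be unable to decrypt. We therefore divide $S$ into cells with independent keys, and encrypt $v$ only to cells that the sample misses. For Theorems~\ref{thm:vc} and~\ref{thm:tree} the cells form a binary tree, as in the complete subtree method for revoking users~\cite{NNL01,DF02}. The training inputs themselves carry the public keys that the learner needs.

The main difficulty is to make a linear classifier decrypt. Lattice decryption asks whether an inner product of length $\kappa$ is far from a multiple of $q$. Over the integers, this inner product typically falls within $O(\sqrt\kappa)$ periods of its mean. A polynomial of degree $O(\sqrt\kappa)$ has the right sign on that window, and it becomes linear in $2^{O(\sqrt\kappa\log\kappa)}$ dimensions. This is far below the cost $2^{\kappa^\beta}$ of an attack. The square-root saving comes from hardness results for learning noisy halfspaces, due to Daniely~\cite{Dan16} for random XOR and to Tiegel~\cite{Tie23} and Diakonikolas, Kane, Manurangsi and Ren~\cite{DKMR22} for lattices. We combine it with a random shift of each summand, a standard blinding trick, and we store the shifts in the {\em input}. As a result, an encryption of $1$ is decrypted correctly by all inputs of a cell. Every encryption of $0$ is decrypted correctly by exactly three quarters of them. Some failures are unavoidable, since without them linear programming would break the scheme. This is the second case of Theorem~\ref{thm:test}.

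Giving each cell its own decryption weights costs $n^{o(1)}$ dimensions per cell, which is too much for Theorem~\ref{thm:vc}. There we let all cells share one set of decryption weights. These weights act on each cell like a coin toss whose outcome only the learner knows. The learner then uses three more weights per block of cells to decide which cell, if any, is exposed to its coin. It exposes winning cells if $v=1$ and losing cells if $v=0$. The logarithm in~\eqref{eq:vc} comes from coupon collecting, as in the lower bound of Auer and Ortner~\cite{AO07} for consistent learners.

For trees, each input contains tables of partial inner products, and the tree looks up a few entries. In all three constructions $\kappa$ is polylogarithmic in $n$, a scaling that goes back to Kharitonov~\cite{Kha93}.

\section{Proof of Spoofing by Checklists}

\subsection{Preliminaries}

We write $\log$ for $\log_2$. For an integer $z$, let $[z]_q\in\{0,\dots,q-1\}$ be its residue. For a real number or a residue $z$, let $\|z\|$ be its distance to the nearest multiple of $q$. Fix $\gamma$ with $1/\beta<\gamma<2$ and set
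\[\kappa=\lceil(\log n)^\gamma\rceil,\qquad\text{so that}\qquad 2^{\kappa^\beta}=n^{\omega(1)}\quad\text{and}\quad2^{O(\sqrt\kappa\log\kappa)}=n^{o(1)}.\]
We write $X\approx Y$ if, for some constant $\epsilon>0$, no circuit of size $2^{\epsilon\kappa^\beta}$ distinguishes $X$ from $Y$ with advantage $2^{-\epsilon\kappa^\beta}$. This relation is transitive and is preserved by computations that take time polynomial in $n$. Throughout, $n$ is sufficiently large. As in the strong spoofing construction of~\cite{MMS21}, the target $f$ is always the constant $1$.

We use the cryptosystem of Lindner and Peikert~\cite{LP11}, with one part of the ciphertext shared among many recipients, as in~\cite{PVW08}. Let $A\in\Z_q^{\kappa\times\kappa}$ be uniform. A {\em key pair} is $(s_u,p_u)$, where $p_u=As_u+e_u$ and $s_u,e_u\sim\chi^\kappa$. Given $A$, public keys $(p_u)_{u\in U}$ and a bit $v$, draw $\rho,e\sim\chi^\kappa$ and $e'_u\sim\chi$, and define
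\[\Enc_U(v)=(a,(b_u)_{u\in U}),\qquad a=A^{\top}\rho+e,\qquad b_u=\ip{p_u}\rho+e'_u+(1-v)\lfloor q/2\rfloor.\]
The following properties are standard.

\begin{lemma}\label{lem:enc}
Let $|U|$ be at most polynomial in $n$.
\begin{enumerate}
\item For every $u\in U$, we always have $\|b_u-\ip a{s_u}\|\le q/32$ if $v=1$, and $\|b_u-\ip a{s_u}\|\ge7q/16$ if $v=0$.
\item If the key pairs are independent given $A$, then for either value of $v$,
\[(A,(p_u)_{u\in U},\Enc_U(v))\approx(A,(p_u)_{u\in U},C),\]
where $C$ is uniform in $\Z_q^{\kappa+|U|}$ and independent of the rest.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\[b_u-\ip a{s_u}=(1-v)\lfloor q/2\rfloor+\ip{e_u}\rho+e'_u-\ip e{s_u}.\]
The last three terms sum to at most $3\kappa B^2<q/32$ in absolute value. Since $q\ge100$, the first claim follows.

For the second, replace the $p_u$ by uniform vectors one at a time. Each step is an instance of $\LWE_\beta$, because the ciphertext is computed from $A$ and the public keys alone. After these steps, the columns of $A$ and the $p_u$ are independent uniform vectors. Up to a fixed shift, the ciphertext consists of their noisy inner products with $\rho$. One more use of $\LWE_\beta$ replaces it by $C$. Finally, restore the $p_u$ one at a time. Circuits of size $2^{\kappa^\beta/2}$ have total advantage at most $(2|U|+1)2^{-\kappa^\beta}$.
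\end{proof}

\subsection{Auxiliary Functions}

The next lemma turns decryption into a linear threshold. The vector $w$ will determine the model, and $\varphi$ will be part of the input. Except in Remark~\ref{rem:var} we take $\delta=1/4$, so that $N,N_0,\Phi=n^{o(1)}$.

\begin{lemma}\label{lem:lin}
Let $\ell\in\{\kappa,\kappa+1\}$ and let $1/\delta\ge2$ be an integer. There are integers $N,N_0,\Phi\le2^{O(\sqrt{\kappa\log(1/\delta)}\log\kappa)}$, a finite set $R$, and maps
\[w:\Z_q^\ell\to\{0,1\}^N,\qquad\varphi:\Z_q^\ell\times R\to\{-\Phi,\dots,\Phi\}^N,\]
computable in time polynomial in $N$, such that the following hold for all $c,s\in\Z_q^\ell$.
\begin{enumerate}
\item The vector $w(c)$ has exactly $N_0$ ones, and $\ip{w(c)}{\varphi(s,r)}\ne0$ for all $r\in R$.
\item If $\|\ip cs\|\le q/4$, then $\ip{w(c)}{\varphi(s,r)}>0$ for all $r\in R$.
\item If $\|\ip cs\|>q/4$, then $\ip{w(c)}{\varphi(s,r)}<0$ for exactly a $1-\delta$ fraction of $r\in R$.
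\end{enumerate}
\end{lemma}

\begin{proof}
Let $I$ be the set of integers in $[0,\ell(q-1)]$ within distance $q\sqrt{\ell\ln(2/\delta)/2}$ of $\ell(q-1)/2$. Let $Z$ be the number of vectors in $\{0,\dots,q-1\}^\ell$ whose sum lies in $I$. We can compute $Z$ by dynamic programming, and Hoeffding's inequality gives $Z\ge(1-\delta)q^\ell$. Set
\[R=\{1,\dots,Z/\delta\}\times\Z_q^\ell.\]
Call $r=(r_0,r_1,\dots,r_\ell)\in R$ {\em active} if $r_0\le(1/\delta-1)q^\ell$. A uniform $r$ is active with probability $(1-\delta)q^\ell/Z$.

For active $r$, let $G_r$ be the set of $z\in I$ with $\|z-r_1-\dots-r_\ell\|>q/4$. For inactive $r$, let $G_r$ be empty. The residues of norm greater than $q/4$ are consecutive, so $G_r$ is a disjoint union of at most
\[h=\lceil|I|/q\rceil+1=O\left(\sqrt{\kappa\log(1/\delta)}\right)\]
intervals of integers. Define
\[P_r(z)=\prod_{[g,g']}(2z-2g+1)(2z-2g'-1),\qquad\sigma=\sum_{i=1}^\ell[c_is_i+r_i]_q,\]
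where the product is over these intervals. At an integer $z$ every factor is odd, and the term for $[g,g']$ is negative exactly when $g\le z\le g'$. Hence $P_r(\sigma)$ is a nonzero integer, and it is negative exactly when $\sigma\in G_r$. Since $\sigma-r_1-\dots-r_\ell\equiv\ip cs\pmod q$, we get
\begin{equation}\label{eq:sign}
P_r(\sigma)<0\quad\Longleftrightarrow\quad r\text{ is active},\quad\sigma\in I\quad\text{and}\quad\|\ip cs\|>q/4.
\end{equation}
Whatever $c$ and $s$ are, for uniform $r$ the summands of $\sigma$ are independent and uniform in $\{0,\dots,q-1\}$, and are independent of $r_0$. So the first two conditions in~\eqref{eq:sign} hold together with probability exactly
\[\frac{(1-\delta)q^\ell}Z\cdot\frac Z{q^\ell}=1-\delta.\]

It remains to write $P_r(\sigma)$ as an inner product. Let $\iota(c)\in\{0,1\}^{\ell q+1}$ list the indicators of the events $c_i=z$, for $i\in[\ell]$ and $z\in\Z_q$, followed by a constant $1$. Each linear factor of $P_r(\sigma)$ equals $\ip{\iota(c)}y$ for a vector $y$ that depends only on $s$ and $r$. The entry of $y$ at $(i,z)$ is $2[zs_i+r_i]_q$, and its last entry is $1-2g$ or $-1-2g'$. All entries are at most $2\ell q$ in absolute value. Add factors equal to $1$ until there are exactly $2h$ of them, with vectors $y_1,\dots,y_{2h}$, and put
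\[w(c)=\iota(c)^{\otimes2h},\qquad\varphi(s,r)=y_1\otimes\dots\otimes y_{2h}.\]
Then $\ip{w(c)}{\varphi(s,r)}=P_r(\sigma)$. The lemma holds with $N=(\ell q+1)^{2h}$, $N_0=(\ell+1)^{2h}$ and $\Phi=(2\ell q)^{2h}$.
\end{proof}

\subsection{Our construction}

Apply Lemma~\ref{lem:lin} with $\ell=\kappa+1$. Set $\theta=\Phi N_0+1$ and $K=3\lceil n^{1-\alpha}\rceil$, and call the elements of $[K]$ {\em cells}. The entries of $\varphi$ are small enough to be written in unary, which is why the model needs no weights.

\begin{algorithm}[H]
\caption{$D$ for checklists}
\begin{enumerate}
\item Draw $A$ and independent key pairs $(s_u,p_u)$ for $u\in[K]$. Call $(A,p_1,\dots,p_K)$ the {\em preamble}.
\item For $u\in[K]$ and $r\in R$, let $x(u,r)$ consist of the preamble, the triple $(u,s_u,r)$, and $K$ {\em slots} of $2\Phi N+\theta$ bits each, padded with zeros to length $n$. All slots except slot $u$ are zero.
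\item Slot $u$ begins with $N$ {\em fields} of $2\Phi$ bits. The $i$th field consists of $\Phi+\varphi((-s_u,1),r)_i$ ones followed by zeros. The slot ends with a {\em pass field} of $\theta$ ones.
\item Let $S=\{x(u,r):u\in[K],r\in R\}$ and $f=1$.
\end{enumerate}
\end{algorithm}

Before padding, an input has length $K\cdot n^{o(1)}=o(n)$. A uniform pair $(u,r)$ gives a uniform element of $S$. In~\cite{MMS21} the set $S$ is public knowledge and membership in it is easy to check. The same is true here.

\begin{proposition}\label{prop:member}
With probability at least $1-4^{-\kappa}$ over $A$, the preamble determines $S$, and membership in $S$ can be decided efficiently from the preamble.
\end{proposition}

\begin{proof}
Given a string, read off the triple $(u,s,r)$. Check that $s$ and $p_u-As$ lie in $[-B,B]^\kappa$ modulo $q$, and that the string is built from the preamble and this triple as above. Every element of $S$ passes. If another string passes, then $s-s_u$ is a nonzero vector of $[-2B,2B]^\kappa$ that $A$ maps into $[-2B,2B]^\kappa$. Since $q$ is prime, such a vector exists with probability at most $((4B+1)^2/q)^\kappa\le4^{-\kappa}$.
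\end{proof}

\begin{algorithm}[H]
\caption{$L$ for checklists}
\begin{enumerate}
\item Read the preamble from the first training input. Let $U$ consist of the first $2K/3$ cells that contain no training input.
\item Draw $(a,(b_u)_{u\in U})=\Enc_U(v)$.
\item For each $u\in U$, put into $W$ all positions in the fields $i$ of slot $u$ for which $w((a,b_u))_i=1$.
\item For each $u\notin U$, put into $W$ all positions in the pass field of slot $u$.
\item Return the checklist $(W,\theta)$.
\end{enumerate}
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:check}}

\begin{proof}
Both algorithms are efficient, and $U$ exists because $m\le K/3$. Consider an input $x(u,r)$. If $u\notin U$, exactly $\theta$ of the listed features are present, so the checklist is correct. This covers all training inputs. If $u\in U$, the number present is
\[\Phi N_0+\ip{w((a,b_u))}{\varphi((-s_u,1),r)}.\]
So the checklist is correct exactly when this inner product is positive.

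Now $\ip{(a,b_u)}{(-s_u,1)}=b_u-\ip a{s_u}$. If $v=1$, Lemmas~\ref{lem:enc} and~\ref{lem:lin} show that the checklist is correct for every $r$. If $v=0$, they show that it is wrong for exactly $3/4$ of the values of $r$, in every cell of $U$. Thus $\err(\widehat f_1)=0$ and $\err(\widehat f_0)=\frac23\cdot\frac34=\frac12$.

For indistinguishability, condition on the pairs $(u,r)$ of the training inputs. They are independent of the keys, and they determine $U$. The training sample involves the keys of $U$ only through $(p_u)_{u\in U}$. Given $A$, $(p_u)_{u\in U}$ and a ciphertext, we can therefore produce $(T,\widehat f)$ in polynomial time without knowing $v$, by generating the other key pairs ourselves. By Lemma~\ref{lem:enc}, for either $v$ the result is $\approx$ the one obtained from a uniform ciphertext. Hence $(T,\widehat f_0)\approx(T,\widehat f_1)$.
\end{proof}

\begin{remark}\label{rem:var}
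The error can be pushed close to $1$. Given $0<c<2-1/\beta$, choose $\gamma<2-c$ and take $\delta=2^{-\lceil(\log n)^c\rceil-1}$, $K=\lceil n^{1-\alpha}\rceil/\delta$ and $|U|=(1-\delta)K$. Then $N$ and $\Phi$ are still $n^{o(1)}$, and the same proof gives error $(1-\delta)^2\ge1-2^{-(\log n)^c}$.
\end{remark}

\begin{remark}
As it stands, a tester can generate new inputs in cells that it has already seen. Given the unique signatures assumed in~\cite{MMS21}, we can prevent this too. Put a verification key in the preamble and a signature of $(u,r)$ in the padding, using a small power of $n$ as the security parameter. Proposition~\ref{prop:member} still holds, and any new element of $S$ contains a forgery. The proof above is unaffected, because the reduction can generate the signing key itself.
\end{remark}

\section{Spoofing at Every Sample Size}

\subsection{Distributing the keys}

When $m$ may be any polynomial, the public keys no longer fit into one input. We spread them over the sample instead, and we do not claim an analogue of Proposition~\ref{prop:member} for the resulting sets.

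The assumption $\LWE_\beta$ makes $(A,s,e)\mapsto(A,As+e)$ a subexponentially hard one-way function. So there is a pseudorandom function $F$ with $n$-bit keys that is secure against circuits of size $2^{n^{\Omega(1)}}$~\cite{HILL99,GGM86}. In both constructions of this section, $D$ draws $A$ and a key for $F$. To every nonempty binary string $u$ of length at most $\kappa$ it assigns the key pair $(s_u,p_u)$ generated with coins $F(u)$.

An {\em address} is a string $t\in\{0,1\}^\kappa$, and $t|j$ is its prefix of length $j$. The {\em sibling} of a string is obtained by flipping its last bit. The {\em record} $\rec(t)$ consists of $A$, $t$, the secret keys of all nonempty prefixes of $t$, and the public keys of their siblings. Its length is polylogarithmic in $n$. Each input will contain the record of a uniformly random address.

\begin{definition}
A nonempty string is {\em free} if it is not a prefix of any training address but its sibling is.
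\end{definition}

There are at most $m\kappa$ free strings, and the training records contain all of their public keys. An address outside the training sample has exactly one free prefix, namely its shortest prefix that no training address shares.

\begin{lemma}\label{lem:free}
Let $U$ be a set of free strings that is efficiently computed from the training addresses $t_1,\dots,t_m$, and let $C$ be uniform in $\Z_q^{\kappa+|U|}$. For either value of $v$,
\[(\rec(t_1),\dots,\rec(t_m),\Enc_U(v))\approx(\rec(t_1),\dots,\rec(t_m),C).\]
\end{lemma}

\begin{proof}
Both sides can be generated with polynomially many calls to $F$, so we may replace $F$ by a truly random function. Then condition on the addresses. The records involve the keys of $U$ only through $(p_u)_{u\in U}$. They involve at most $2m\kappa$ other key pairs, which we can generate from $A$. The claim now follows from Lemma~\ref{lem:enc}.
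\end{proof}

\subsection{Proof of Theorem~\ref{thm:vc}}

Let $H$ be the power of two with $n/8<H\le n/4$. Divide the addresses into $H$ {\em blocks} according to their first $\log H$ bits. Given $m\ge n$, let $\Lambda=m/H\ge4$, and let $j$ be the integer for which $\mu=m/2^j$ satisfies
\[\tfrac14\ln\Lambda<\mu\le\tfrac12\ln\Lambda.\]
Since $m$ is polynomially bounded, $j\le\kappa$. We first check that many blocks have a gap at this scale.

\begin{lemma}\label{lem:gaps}
With probability $1-2^{-\Omega(n)}$, at least $H/4$ blocks contain a free string of length $j$.
\end{lemma}

\begin{proof}
Each block contains $2^j/H=\Lambda/\mu\ge2\Lambda/\ln\Lambda\ge2\sqrt\Lambda$ strings of length $j$. These form at least $\sqrt\Lambda$ pairs of siblings. Suppose first that the number of samples is Poisson with mean $m$. The numbers of training addresses that extend the strings of length $j$ are then independent Poisson variables with mean $\mu$. Since $\Lambda^{-1/2}\le e^{-\mu}\le\Lambda^{-1/4}\le3/4$, a pair contains a free string with probability
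\[2e^{-\mu}(1-e^{-\mu})\ge\frac1{2\sqrt\Lambda}.\]
So the blocks independently contain one with probability at least $1-e^{-1/2}>1/3$. By Hoeffding's inequality, fewer than $H/4$ of them do with probability $2^{-\Omega(n)}$. Conditioning on there being exactly $m$ samples multiplies this bound by $O(\sqrt m)$.
\end{proof}

Apply Lemma~\ref{lem:lin} with $\ell=\kappa$, and let $M=N\Phi$. For a string $u$ of length at most $\kappa$, define
\[\tau(u)=\sum_{i=1}^{|u|}u_i(8M)^{\kappa-i}.\]
This places the addresses on a line in such a way that the extensions of any string form a tight cluster, far from all other addresses. A parabola can then single out any one cluster.

For an address $t$ and $r\in R$, the input $x(t,r)\in\Z^n$ has three coordinates for each block. They equal $(1,\tau(t),\tau(t)^2)$ for the block of $t$ and are zero for the other blocks. Next come the $\kappa$ vectors $\varphi(s_{t|i},r)$ for $i\in[\kappa]$, and then the bits of $\rec(t)$ and $r$. This uses $3H+n^{o(1)}\le n$ coordinates, and the remaining ones are zero. Let $S$ be the set of all $x(t,r)$. Note that $S$ does not depend on $m$.

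\begin{algorithm}[H]
\caption{$L$ for linear classifiers}
\begin{enumerate}
\item Let $U$ contain the first free string of length $j$ from each block that has one.
\item Draw $(a,(b_u)_{u\in U})=\Enc_U(v)$. Call $u\in U$ {\em exposed} if $\|b_u\|\le q/8$.
\item Let $\Delta=(8M)^{\kappa-j}$. On a block with an exposed string $u$, define $\pi(t)=8M(\tau(t)-\tau(u))^2/\Delta^2$. On every other block, define $\pi(t)=2M$.
\item Return the classifier that outputs $1$ on $x(t,r)$ exactly when
\[\pi(t)+\ip{w(a)}{\varphi(s_{t|j},r)}>0.\]
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
On each block, $\pi$ is a quadratic polynomial in $\tau(t)$. So the output is a linear classifier. Its weights are the coefficients of these polynomials, the vector $w(a)$ on the $j$th copy of $\varphi$, and zero elsewhere. They are computed from the training addresses and the ciphertext without further use of $v$. Also, $T$ can be generated from the training records by drawing the values of $r$. Lemma~\ref{lem:free} therefore gives $(T,\widehat f_0)\approx(T,\widehat f_1)$.

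Next we compute the error. The inner product in step 4 is a nonzero integer of absolute value at most $M$. Let $u$ be exposed, and let $t$ lie in its block. If $t$ extends $u$, then
\[|\tau(t)-\tau(u)|\le\frac\Delta{8M-1}\le\frac\Delta{4M},\]
so $0\le\pi(t)\le1/2$. If instead $t$ first differs from $u$ at a position $i\le j$, then
\[|\tau(t)-\tau(u)|\ge(8M)^{\kappa-i}\left(1-\frac1{8M-1}\right)\ge\frac\Delta2,\]
so $\pi(t)\ge2M$. It follows that the classifier outputs $1$ whenever $t|j$ is not exposed, and in particular on all training inputs. When $t|j=u$ is exposed, the classifier follows the sign of $\ip{w(a)}{\varphi(s_u,r)}$.

For exposed $u$, Lemma~\ref{lem:enc} gives $\|\ip a{s_u}\|\le q/8+q/32<q/4$ if $v=1$, and $\|\ip a{s_u}\|\ge7q/16-q/8>q/4$ if $v=0$. Let $E$ be the number of exposed strings. By Lemma~\ref{lem:lin},
\[\err(\widehat f_1)=0,\qquad\err(\widehat f_0)=\tfrac34E\,2^{-j}.\]

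Finally, we bound $E$ from below. If the ciphertext were uniform, the elements of $U$ would be exposed independently with probability $(2\lfloor q/8\rfloor+1)/q\ge0.24$. By Lemma~\ref{lem:gaps} and Hoeffding's inequality, we would then have $E\ge H/20$ with probability $1-2^{-\Omega(n)}$. This event can be checked efficiently from the ciphertext. So by Lemma~\ref{lem:free} it also holds for the real ciphertext, except with negligible probability. When it holds,
\[\err(\widehat f_0)\ge\frac34\cdot\frac H{20}\cdot\frac{\ln\Lambda}{4m}\ge\frac3{2560}\cdot\frac nm\ln\frac{4m}n\ge\eta.\qedhere\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tree}}

\begin{proof}
Choose $\gamma$ with $c/\beta<\gamma<2$. Split the $\kappa$ coordinates into
\[k=O(\kappa\log q/\log n)\]
chunks of at most $\log n/(2\log q)$ coordinates each. We write $s^{(i)}$ for the $i$th chunk of a vector $s$. A chunk takes at most $\sqrt n$ values. Let $Q=\lceil\log(8k)\rceil$.

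The input $x(t)$ contains $\rec(t)$. For each $j\in[\kappa]$, each $i\in[k]$ and each possible value $y$ of the $i$th chunk, it also contains the $Q$-bit number
\[z_{j,i,y}=\left\lfloor\frac{2^Q}q\left[\ip y{s_{t|j}^{(i)}}\right]_q\right\rfloor.\]
This takes $\sqrt n\,(\log n)^{O(1)}$ bits, which we pad to $n$. Let $S=\{x(t):t\in\{0,1\}^\kappa\}$.

Both learners let $U$ be the set of all free strings and draw $(a,(b_u)_{u\in U})=\Enc_U(v)$. For $u\in U$, let $\mathcal T_u$ be the complete tree that reads the $k$ numbers $z_{|u|,i,a^{(i)}}$ and outputs $1$ exactly when
\[\|b_u-\widehat z\|\le q/4,\qquad\text{where}\quad\widehat z=\frac q{2^Q}\sum_{i=1}^kz_{|u|,i,a^{(i)}}.\]
Its depth is $kQ=O(\kappa\log^2\kappa/\log n)=o(\log n)$. If $t$ extends $u$, then $\|\widehat z-\ip a{s_u}\|\le kq/2^Q\le q/8$. By Lemma~\ref{lem:enc}, $\|b_u-\widehat z\|$ is then at most $5q/32$ if $v=1$ and at least $5q/16$ if $v=0$. So $\mathcal T_u$ outputs $v$ on every input whose address extends $u$.

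The tree returned by $L$ first reads $J=\lceil\log m\rceil+1$ bits of the address. At least half of the strings of length $J$ are not prefixes of training addresses, and each such string extends a unique free string $u$. Below the first $2^{J-1}$ of them, $L$ attaches the corresponding $\mathcal T_u$. It makes all other strings of length $J$ into leaves labeled $1$. The tree outputs $v$ on exactly half of $S$. It outputs $1$ on the other half, which includes the training sample. Its depth is $J+kQ=\log m+o(\log n)$.

The tree returned by $L'$ reads address bits until it reaches a free string $u$, where it continues with $\mathcal T_u$, or a complete training address, where it outputs $1$. It outputs $v$ on every input outside the training sample, and it has at most $m+m\kappa2^{kQ}=m\cdot n^{o(1)}$ leaves.

In both cases, $T$ and the tree are efficiently computed from the training records and the ciphertext. So Lemma~\ref{lem:free} gives $(T,\widehat f_0)\approx(T,\widehat f_1)$. Since $(\log n)^c=o(\kappa^\beta)$, this covers circuits of size $2^{(\log n)^c}$.
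\end{proof}

\section{Unconditional limitations on spoofing}

A tester has no way to draw fresh inputs, but it can draw fresh {\em models}, by running $L$ on $T$ with a bit of its own choosing. Both parts of Theorem~\ref{thm:test} use such models as training data for the tester.

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Condition on $S$, $f$ and $T$.

For the first part, describe a leaf by its label and the set of at most $d$ literals on its path. There are at most $K=2(2n+1)^d$ descriptions. The tester draws $10K$ independent trees from $L(T,1)$. It answers $v=1$ exactly when each leaf of the given tree occurs in one of them. If it does so, then every $x\in S$ reaches a leaf that also belongs to a perfect tree, so the given tree is perfect. Hence the tester errs with negligible probability when $v=0$. When $v=1$, the given tree and the $10K$ drawn trees are exchangeable. At most $K$ of them can have a leaf that none of the others has. So the tester errs with probability at most $K/(10K+1)<0.1$.

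For the second part, let $\delta=1-\eta+1/n=O(\log(n)/n)$. Except with negligible probability over $(S,f,T)$, the conditional expectation of $\err(\widehat f_0)$ is at least $1-\delta$. In that case some $x^*\in S$ is misclassified by $L(T,0)$ with probability at least $1-\delta$. It is never misclassified by $L(T,1)$.

Regard a classifier as a point $(w,\theta)\in\mathbb R^{n+1}$. The classifiers that are correct on $x^*$ form a halfspace. For a large constant $C$, the tester draws a batch of $Cn$ labeled points $(L(T,v_i),v_i)$ with independent uniform $v_i$. It then uses linear programming to look for a linear classifier that fits the batch. Because of $x^*$, one exists with probability at least $(1-\delta)^{Cn}=n^{-O(1)}$. So polynomially many batches suffice to find one with probability $1-o(1)$.

Apply~\eqref{eq:vc} in dimension $n+1$ and take a union bound over the batches. With probability $1-o(1)$, every linear classifier that fits some batch predicts $v$ from $L(T,v)$ with error at most $0.1$. The tester applies the one it found to the given model.
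\end{proof}

These testers leave one natural case open. We do not know whether a checklist with $\theta=1$, that is, a plain disjunction of features, can spoof at will with constant error.

\end{document}
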